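# Births, splits and the best possible jumps: acceptance rates for normal mixtures and hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Summary.** Cappé, Robert and Rydén (2003) found split moves helpful for a hidden Markov model and of little use for a normal mixture. We ask how often their moves succeed in large samples, and how often any move could. We work with their two models, fixed hyperparameters and n observations from a non-degenerate model of order s ≥ 2, and find the exact order of the stationary acceptance probability of jumps from s to s + 1. For mixtures it is $n^{-1/2}$ for a birth and $n^{-3/4}$ for their split, while the best possible order is $n^{-1/2}\log^2 n$. For hidden Markov models the three orders are $n^{-s/2}$, $n^{-s/2-1/4}\log n$ and $n^{-s/2+1/4}$. Moment-matching splits that ignore the data attain the optimum in both cases. If their death or combine rule is kept, even data-driven proposals gain at most a power of $\log n$. These rates give lower bounds on autocorrelation times in both discrete and continuous time.

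*AMS 2020 classification.* Primary 65C05. Secondary 60J22, 62F15, 62M05.

*Keywords:* Acceptance probability, birth-and-death process, hidden Markov model, mixture distribution, moment matching, reversible jump MCMC

## 1. Introduction

Variable dimension samplers for mixtures and hidden Markov models mostly use two kinds of jumps. A *birth* adds a component, and a *split* replaces one component by two (Green, 1995; Richardson and Green, 1997; Robert *et al.*, 2000). Building on Stephens (2000), Cappé, Robert and Rydén (2003), hereafter CRR, showed that both can be run in continuous time, and argued that the choice of moves matters more than the choice of clock. Their experiments on the moves point in two directions. For a normal mixture, tuned splits were accepted about a third as often as births and did not improve accuracy. For a hidden Markov model, births alone mixed too slowly.

In this paper we ask which of these effects belong to the model and which to the particular move. We fix the true order s, let the sample size grow, and compare each move from s to s + 1 components with the best possible one. For the mixture, no move improves on the birth by more than a factor $\log^2 n$, and the splits of CRR and of Richardson and Green both fall behind it by a power of n. For the hidden Markov model, a suitable split gains a factor $n^{1/4}$ over the birth, whereas the split of CRR loses a factor $n^{1/4}/\log n$.

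Earlier theory for reversible jumps covers the local design of proposals (Brooks *et al.*, 2003), optimal tuning for product targets (Gagnon *et al.*, 2019), geometric ergodicity for fixed data (Qin, 2023) and the efficiency of model probability estimates (Jiao *et al.*, 2026). The closest large sample study that we know is Gagnon (2021), which uses normal approximations within each model. These fail for an overfitted mixture. Our method comes instead from the study of marginal likelihoods in singular models, where integrals are reduced to prior volumes (Yamazaki and Watanabe, 2005; Watanabe, 2009; see also Gassiat and Rousseau, 2014). The Bayes factor serves here only as a benchmark, and we derive the case needed. We know of no earlier determination of the acceptance rates themselves.

Section 2 describes the models and moves. Section 3 states the rates, and Section 4 gives their consequences for discrete and continuous time samplers. A discussion follows in Section 5, and the proofs are in the appendices.

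## 2. Models and moves

### 2.1. The mean acceptance probability

Let $\Pi_k$ be the prior on parameters of order k and $L$ the likelihood of $y_1,\dots,y_n$. Set
$$m_k=\int L\,d\Pi_k,\qquad B_n=m_{s+1}/m_s .$$
As in CRR, latent allocations are not simulated. Components are labelled at random, and the component or pair that a move acts on is chosen uniformly.

Throughout, $\theta$ has order s and $\theta'$ has order s + 1. A move consists of an upward proposal $q_\uparrow$ and a downward proposal $q_\downarrow$. They define two measures on pairs,
$$\nu_\uparrow(d\theta,d\theta')=\Pi_s(d\theta)\,q_\uparrow(\theta,d\theta'),\qquad \nu_\downarrow(d\theta,d\theta')=\Pi_{s+1}(d\theta')\,q_\downarrow(\theta',d\theta),$$
where proposals outside the parameter space are discarded. If $\theta$ is drawn from the posterior given $k=s$, the Metropolis–Hastings–Green rule (Green, 1995; Tierney, 1998) accepts the upward proposal with probability
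$$A_n=\frac1{m_s}\,\big\|\,L(\theta)\nu_\uparrow\wedge\kappa L(\theta')\nu_\downarrow\big\|. \tag{1}$$
Here $\wedge$ is the minimum of two measures and $\|\cdot\|$ is total mass. The constant $\kappa$ collects the prior odds and the move selection probabilities. For every move, including one that depends on the data,
$$A_n\le\kappa B_n. \tag{2}$$
The mean acceptance probability of the downward proposal is $A_n/(\kappa B_n)$.

### 2.2. Normal mixtures

The observations are independent with law $\sum_i w_i\,\mathcal N(\mu_i,v_i)$. A priori the weights are uniform on the simplex, the means are normal and the variances are inverse gamma, all independently.

A pair of components, indexed by $+$ and $-$, is described by
$$p=\frac{w_+}{w_++w_-},\qquad q=1-p,\qquad \delta=\mu_+-\mu_-,\qquad \eta=v_+-v_- .$$
We consider four moves. In every combine step the two weights are added.

(a) *Birth.* A component is drawn from the prior, with weight $w\sim\mathcal Be(1,s)$, and the old weights are multiplied by $1-w$. A death deletes a component and renormalises.

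(b) *Midpoint split* (CRR, Appendix C). The combined component has mean $(\mu_++\mu_-)/2$ and variance $(v_+v_-)^{1/2}$. The split draws $p$ uniformly, and draws $\delta$ and $\log(v_+/v_-)$ from centred normal laws, all independently.

(c) *Richardson–Green split.* The combine step matches moments:
$$\mu=p\mu_++q\mu_-,\qquad v=pv_++qv_-+pq\delta^2. \tag{3}$$
As in Richardson and Green (1997), the split draws independently
$$p\sim\mathcal Be(2,2),\qquad |\delta|(pq/v)^{1/2}\sim\mathcal Be(2,2),\qquad pv_+/(pv_++qv_-)\sim\mathcal U(0,1).$$
We use it without their allocation step and ordering constraint.

(d) *Matched split.* The combine step is (3). The split draws $p$ uniformly and, independently, $(\delta,\eta)$ from a density that is continuous and positive at the origin.

### 2.3. Hidden Markov models

Given a stationary Markov chain $\{z_t\}$ with transition matrix $P$, the $y_t$ are independent $\mathcal N(0,\sigma_{z_t}^2)$ variables. Following CRR, $P_{ij}=\omega_{ij}/\sum_l\omega_{il}$, with independent priors $\omega_{ij}\sim\mathcal Exp(1)$ and $\sigma_i\sim\mathcal U(0,\alpha)$. In the splits below, state 1 becomes the two states $+$ and $-$.

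(a) *Birth.* The new row and column of $\omega$ and the new $\sigma$ are drawn from the prior. A death deletes them.

(b) *Midpoint split* (CRR, Section 3.2). The combine step takes the entrywise geometric mean of rows $+$ and $-$ of $\omega$, then adds columns $+$ and $-$, and sets $\sigma_1=(\sigma_+\sigma_-)^{1/2}$. The split first divides each $\omega_{j1}$ in independent uniform proportions $w_j$ and $1-w_j$. It then multiplies the resulting row 1 entrywise by independent $\mathcal{LN}(0,1)$ variables to obtain row $+$, and divides by the same variables to obtain row $-$. The variance $\sigma_1^2$ is multiplied and divided by one more such variable.

(c) *Matched split.* Let $\mu$ be the stationary law and $F_{ij}=\mu_iP_{ij}$. The combine step adds the two rows and the two columns of $F$, and averages $\sigma_\pm^2$ with weights proportional to $\mu_\pm$. This rule is due to Robert *et al.* (2000). To reverse it, draw
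$$\mu_+/\mu_1,\qquad F_{++}/F_{11},\qquad F_{j+}/F_{j1},\qquad F_{+j}/F_{1j}\qquad(j\ge2)$$
as independent uniforms, and draw $\sigma_+^2-\sigma_-^2$ from a density that is continuous and positive at 0. The remaining entries of $F$ are determined by its margins.

## 3. Large sample behaviour of the moves

### 3.1. Exact orders

We make the following assumptions.

(A1) The data come from a parameter $\theta^*$ of order $s\ge2$. For the mixture, its weights are positive and its components distinct. For the hidden Markov model, all $P^*_{ij}$ are positive and the $\sigma_i^*$ are distinct points of $(0,\alpha)$.

(A2) The hyperparameters, including $\alpha$, and the move selection probabilities are fixed. So is the prior on k, which has finite support containing s and s + 1.

(A3) The proposal laws depend neither on n nor on the data.

CRR scale their hyperparameters by the data and put a hyperprior on $\alpha$, so (A2) is a simplification of their set-up. We write $X_n\asymp_P x_n$ if both $X_n/x_n$ and $x_n/X_n$ are bounded in probability under $\theta^*$.

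**THEOREM 1.** *For the normal mixture, under (A1)–(A3),*
$$A_n\asymp_P\begin{cases}n^{-1/2}&\text{for the birth,}\\ n^{-3/4}&\text{for the midpoint split,}\\ (n^{-1}\log n)^{5/8}&\text{for the Richardson–Green split,}\\ n^{-1/2}\log^2n&\text{for the matched split.}\end{cases}$$
*Moreover $B_n\asymp_P n^{-1/2}\log^2 n$, so no move has a larger order than the matched split.*

**THEOREM 2.** *For the hidden Markov model, under (A1)–(A3),*
$$A_n\asymp_P\begin{cases}n^{-s/2}&\text{for the birth,}\\ n^{-s/2-1/4}\log n&\text{for the midpoint split,}\\ n^{-s/2+1/4}&\text{for the matched split.}\end{cases}$$
*Moreover $B_n\asymp_P n^{-s/2+1/4}$, so no move has a larger order than the matched split.*

The proofs are in Appendices A–C.

### 3.2. Where the exponents come from

Informally, a jump succeeds when the laws at both ends are within $\varepsilon=n^{-1/2}$ of the truth. A birth therefore needs one weight of size $\varepsilon$ in the mixture, and s transition probabilities of size $\varepsilon$ in the hidden Markov model.

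After a matched split of a normal component, the leading visible terms are the third and fourth cumulants. They are $O(\varepsilon)$ on a hyperbolic region of $(\delta,\eta)$ with area of order $\varepsilon\log(1/\varepsilon)$, and small values of $pq$ contribute a second logarithm. The Richardson–Green proposal has density of order $(pq)^3|\delta|$, so it puts little mass on this region.

Two copies of a hidden state can differ in how they are entered, in how they are left and in their variance. This gives $2s-1$ coordinates. Only their products are visible, so each may be of size $\varepsilon^{1/2}$. The midpoint rule gives up this advantage because it ignores the weights of the copies. It also pays a further $\varepsilon^{1/2}$. The geometric mean of two different probability vectors has mass less than one, so rows $+$ and $-$ must nearly agree even on transitions inside the pair, which the data do not constrain.

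### 3.3. Tuning the upward proposal

Better births or splits cannot repair these losses while the downward rule is kept.

**THEOREM 3.** *Assume (A1) and (A2). In either model, keep the death rule or the midpoint combine rule, and let $x_n$ be the corresponding order in Theorem 1 or 2. Allow any upward proposal and any way of selecting the component or pair, both possibly depending on n and on the data. Then $A_n=O_P(x_n\log^Cn)$, where C depends only on s.*

The proof is in Appendix D. The Richardson–Green move is in a different position: its combine rule is optimal, and changing only its proposal law gives the matched split.

## 4. Consequences for discrete and continuous time samplers

Take any non-empty collection of the moves above, together with fixed-k kernels that are reversible for the posterior. The reversible jump sampler chooses among them at random. The continuous time sampler of CRR performs upward and fixed-k moves at given rates and obtains its downward rates from local balance. We assume that the selection probabilities and the given rates are positive constants depending only on k.

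Let $A_n$ now be the sum of (1) over the moves used. Let $\tau_n$ be the integrated autocorrelation time of $\mathbb 1\{k>s\}$, that is, its asymptotic variance divided by its posterior variance. Time is counted in iterations or in continuous units. In stationarity, one such unit contains a mean number of moves that is bounded above and below.

**THEOREM 4.** *Under (A2) there are constants $c,C>0$, independent of n and of the data, such that the following hold for both samplers.*

*(i) Whatever the fixed-k kernels, $\tau_n\ge c\min(1,B_n)/A_n-4$.*

*(ii) If k is restricted to $\{s,s+1\}$ and the fixed-k kernel is an exact posterior draw, then $\tau_n\le CB_n/A_n$.*

The proof is in Appendix D. Under (A1)–(A3), Table 1 thus gives lower bounds on the growth of $\tau_n$, and these are attained in the setting of (ii). Replacing holding times by their means, as in the Rao–Blackwellisation of CRR, lowers $\tau_n$ by at most the largest mean holding time. That quantity is bounded, so the orders are unchanged.

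**Table 1.** Order in probability of $B_n/A_n$.

| Moves used | Normal mixture | Hidden Markov model |
|---|---|---|
| Birth, with or without midpoint split | $\log^2n$ | $n^{1/4}$ |
| Midpoint split alone | $n^{1/4}\log^2n$ | $n^{1/2}/\log n$ |
| Richardson–Green split alone | $n^{1/8}\log^{11/8}n$ | not applicable |
| Any collection with the matched split | $1$ | $1$ |

## 5. Discussion

For normal mixtures, the results support CRR's preference for births. At the true order, no split can raise the acceptance probability by more than a factor $\log^2n$. For the hidden Markov model, they support the view that births leave room for improvement, but the improvement requires a different combine rule from that of CRR. The contrast should not be attributed to Markov dependence alone, since the components have two parameters in the first model and one in the second.

The theorems concern equilibrium jumps between the true order and the next, in a well specified model. They do not cover burn-in or jumps from an underfitted order, where a split may help for other reasons. Nor do they give constants, which may dominate at the sample sizes of CRR's examples. Within this scope, the downward rule limits the attainable exponent, and neither a data-driven upward proposal nor a continuous clock removes that limit.

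## A. From likelihoods to volumes

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve constants that do not depend on n, $\varepsilon$ or the parameter. Statements about $\varepsilon$ are for small $\varepsilon$. The finitely many labellings affect only constants, so we treat one at a time, and we take $\kappa=1$.

Put $\ell(\theta)=L(\theta)/L(\theta^*)$ and $K_n(\theta)=-E_*\log\ell(\theta)$. Let D be the dimension of the identifiable parameter of order s, which is $3s-1$ for the mixture and $s^2$ for the hidden Markov model. Distances $|\theta-\theta^*|$ refer to this parameter.

For each model we shall choose a finite family of bounded functions T, of one observation for the mixture and of four consecutive observations for the hidden Markov model. For a parameter of either order, define respectively
$$d(\theta)=\max_T|E_\theta T-E_*T|,\qquad d(\theta)=\min_\mu\max_T|E_{\mu,\theta}T-E_*T|,$$
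where $\mu$ ranges over all initial laws. The next two lemmas adapt the usual testing and prior mass argument (Ghosal *et al.*, 2000) to pairs.

**Lemma 1.** *For each $K>0$ there are events $E_n$ such that $P_*(E_n^c)\le C/K^2$ and, for all $\theta$,*
$$E_*\{\ell(\theta);E_n\}=P_\theta(E_n)\le C_Ke^{-cn\,d(\theta)^2}.$$

*Proof.* Let $E_n$ be the event that every sample mean $\bar T$ is within $Kn^{-1/2}$ of $E_*T$. The first bound is Chebyshev's inequality, since the true process mixes geometrically.

For the hidden Markov model, let $\hat\mu$ be the empirical law of $z_1,\dots,z_{n-3}$. Then $\bar T-E_{\hat\mu,\theta}T$ is the average of the variables $T(y_t,\dots,y_{t+3})-E_\theta(T\mid z_t)$. Within each residue class of t modulo 4, these are bounded martingale differences under $\theta$. On $E_n$, one of the averages has modulus at least $d(\theta)-Kn^{-1/2}$. Azuma's inequality gives the second bound, with no mixing condition on $\theta$. For mixtures, use Hoeffding's inequality. □

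**Lemma 2.** *Let $\nu$ be a finite measure on pairs, let $V(\varepsilon)=\varepsilon^\gamma\log^j(1/\varepsilon)$ with $\gamma>0$ and $j\ge0$, and put*
$$I_n=\int\min\{\ell(\theta),\ell(\theta')\}\,d\nu,\qquad Z_\varepsilon=\{d(\theta)\le\varepsilon,\ d(\theta')\le\varepsilon\}.$$

*(i) If $\nu(Z_\varepsilon)\lesssim V(\varepsilon)$, then $I_n=O_P\{V(n^{-1/2})\}$.*

*(ii) If $K_n(\theta)+K_n(\theta')\lesssim1$ on sets $S_n$ of positive measure, then $\nu(S_n)/I_n=O_P(1)$.*

*Proof.* By Lemma 1,
$$E_*(I_n;E_n)\le C_K\int\exp[-cn\max\{d(\theta),d(\theta')\}^2]\,d\nu .$$
Summing over dyadic shells and applying Markov's inequality proves (i).

Since $E_*\log^+\ell\le E_*\ell=1$, we have
$$P_*\{\ell(\theta)<e^{-x}\}\le\{K_n(\theta)+1\}/x. \tag{4}$$
By Fubini's theorem and Markov's inequality, with probability $1-O(1/x)$ both likelihood ratios exceed $e^{-x}$ on at least half of $S_n$. This proves (ii). □

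Lemmas 3 and 4 below show that, for order s, $d(\theta)\le\varepsilon$ implies $\theta=\theta^*+O(\varepsilon)$, and that $K_n(\theta)\lesssim1+n|\theta-\theta^*|^2$ near $\theta^*$. Applying Lemma 2 to pairs with equal members gives $m_s/L(\theta^*)\asymp_Pn^{-D/2}$.

The measure in (1) lies between $\min\{L(\theta),L(\theta')\}(\nu_\uparrow\wedge\nu_\downarrow)$ and $\min\{L(\theta),L(\theta')\}(\nu_\uparrow+\nu_\downarrow)$. Hence $A_n\asymp_PV(n^{-1/2})$ follows from two volume estimates:

(U) $(\nu_\uparrow+\nu_\downarrow)(Z_\varepsilon)\lesssim\varepsilon^DV(\varepsilon)$.

(L) For $\varepsilon=n^{-1/2}$, there is a set of $(\nu_\uparrow\wedge\nu_\downarrow)$-measure $\gtrsim\varepsilon^DV(\varepsilon)$ on which $K_n(\theta)+K_n(\theta')\lesssim1$.

For the matched splits we replace (U) by $\Pi_{s+1}(d\le\varepsilon)\lesssim\varepsilon^DV(\varepsilon)$. This bounds $B_n$ above, and with (L) and (2) it gives the orders of both $A_n$ and $B_n$.

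We also use an envelope $G(y)=Ce^{\gamma y^2}$, with $\gamma$ so small that $G^4$ is integrable under each true component density $f_i^*$. For parameters near those of $f_i^*$, the normal density is at least $f_i^*/G$. The density and its parameter derivatives, up to any fixed order, are at most $Gf_i^*$ in modulus. Divergences are bounded through
$$\int f\log(f/g)\le\int(f-g)^2/g. \tag{5}$$
Below, $\rho>0$ is a sufficiently small constant depending on $\theta^*$ and on the proposal laws.

## B. Proof of Theorem 1

### B.1. Local geometry

Suppose that a pair of components of $\theta'$ satisfies $|\delta|+|\eta|\le\rho$. Let $\bar\theta$ result from merging it by (3), and put
$$\chi=\eta+(1-2p)\delta^2/3,\qquad \Delta=|\bar\theta-\theta^*|+pq(|\delta\chi|+\chi^2+\delta^4).$$
This change of variable is essentially that of Kasahara and Shimotsu (2015). Also put
$$\Delta_0=w_{s+1}+\sum_{i\le s}|(w_i,\mu_i,v_i)-(w_i^*,\mu_i^*,v_i^*)|.$$

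**Lemma 3.** *(i) If $\Delta\le\rho$, then $K_n(\theta')\lesssim n\Delta^2$.*

*(ii) The functions T can be chosen so that $d(\theta')\le\varepsilon$ implies $\Delta\lesssim\varepsilon$ for some pair, or $\Delta_0\lesssim\varepsilon$ for some labelling.*

*For order s, both statements hold with $|\theta-\theta^*|$ in place of $\Delta$ and $\Delta_0$.*

*Proof.* The third and fourth cumulants of the normalised pair are
$$c_3=3pq\,\delta\chi,\qquad c_4=pq\{3\chi^2+4(1-2p)\delta^2\chi-\tfrac23(1-pq)\delta^4\}.$$
The expression in braces and $\delta^2\chi$ are quadratic forms in $(\delta^2,\chi)$. They have no common non-zero root for any $p\in[0,1]$. Therefore
$$|c_3|+|c_4|\asymp pq(|\delta\chi|+\chi^2+\delta^4). \tag{6}$$

Let $H(\mu,v)$ be a normal density at a fixed point, or its integral against a bounded function, so that $\partial_vH=\frac12\partial_\mu^2H$. With $(\mu,v)$ given by (3),
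$$pH(\mu_+,v_+)+qH(\mu_-,v_-)-H(\mu,v)=\frac{c_3}6\partial_\mu^3H+\frac{c_4}{24}\partial_\mu^4H+O\{pq(|\delta|+|\eta|^{1/2})^5\}. \tag{7}$$
Indeed, the left side is smooth and vanishes at $p=0$ and $p=1$, so it is $pq$ times a smooth function. Expand it with $\delta$ of degree one and $\eta$ of degree two. By the heat equation, the term of degree j is a multiple of $\partial_\mu^jH$, and the multiple can be read off from $H=\exp(u\mu+u^2v/2)$.

By (6) and (7), the density under $\theta'$ divided by the true density is $1+O(\Delta G)$. This ratio is also $\gtrsim1/G$, so (5) gives (i).

For (ii) we use a compactness argument in the style of Chen (1995) and Ho and Nguyen (2016). Let $T_1,T_2,\dots$ be smooth, compactly supported and dense in $C_0(\mathbb R)$, and let $d_N$ be based on the first N of them. Let $\Delta_*$ be the minimum of 1 and of all values of $\Delta$ and $\Delta_0$. If (ii) failed for every N, there would be parameters $\theta'_N$ with $d_N(\theta_N')<\Delta_*(\theta_N')/N$.

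Pass to a subsequence along which the weights converge and each $(\mu_i,v_i)$ converges in the one-point compactification of $\mathbb R\times[0,\infty)$. The limiting mixture is the true law. By identifiability, s of the components converge to the true ones. There are two cases for the remaining component.

If it converges to a true component, merge that pair and divide $E_{\theta_N'}T_j-E_*T_j$ by $\Delta$. By (6) and (7), a subsequential limit gives a non-trivial linear relation among the functions $\partial_\mu^jf_i^*$, $0\le j\le4$.

Otherwise its weight tends to zero, and we divide by $\Delta_0$. This gives a relation among the $\partial_\mu^jf_i^*$, $0\le j\le2$, and the limit of the extra component, which is another normal law, a point mass or the zero measure. The coefficients of the $\partial_\mu^jf_i^*$ do not all vanish, because $w_{s+1}=\sum_{i\le s}(w_i^*-w_i)$.

Both relations are impossible, since polynomial multiples of distinct normal densities are linearly independent and a point mass is singular. The same arguments without an extra component cover order s. □

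### B.2. The Bayes factor and the matched split

The set $\{\Delta_0\lesssim\varepsilon\}$ has prior mass $O(\varepsilon^{D+1})$. On $\{\Delta\lesssim\varepsilon\}$ use the coordinates $(\bar\theta,p,\delta,\chi)$. The Jacobian is the weight of the merged component, so the prior density is bounded above and below.

For small x, the region $|\delta\chi|+\chi^2+\delta^4\le x$ has area $\asymp x\log(1/x)$. The set $\{\Delta\lesssim\varepsilon\}$ therefore has prior mass of order
$$\varepsilon^D\int_0^1\min\Big\{1,\frac{\varepsilon}{pq}\log\Big(2+\frac{pq}\varepsilon\Big)\Big\}\,dp\asymp\varepsilon^{D+1}\log^2(1/\varepsilon).$$
This bounds $B_n$. For the matched split we have $\theta=\bar\theta$, and the density of $\nu_\uparrow$ is also bounded below on this set. Thus (L) holds.

### B.3. The birth

Here $\nu_\uparrow=\nu_\downarrow$. On $Z_\varepsilon$ we have $\theta=\theta^*+O(\varepsilon)$, so no two old components are within $\rho$ of each other. Since $s\ge2$, either alternative of Lemma 3(ii) leaves an unmerged old component with $(1-w)w_i=w_i^*+O(\varepsilon)$. Hence $w\lesssim\varepsilon$, and (U) holds with $V(\varepsilon)=\varepsilon$.

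For (L), take $|\theta-\theta^*|\le\varepsilon$, $w\le\varepsilon$, and the new component in a small fixed neighbourhood of a true one. Then $\Delta\lesssim\varepsilon$.

### B.4. The midpoint split

For any split, Lemma 3 leaves two possibilities on $Z_\varepsilon$:

(S1) $\Delta\lesssim\varepsilon$ for the pair formed by the two children;

(S2) one child has weight $O(\varepsilon)$ and the other is within $O(\varepsilon)$ of the parent.

Indeed, $\Delta_0\lesssim\varepsilon$ gives (S2). So does $\Delta\lesssim\varepsilon$ for a pair made of a child and an unsplit component, because the latter already has the correct weight up to $O(\varepsilon)$.

Put $t=2p-1$. We claim that for the midpoint split
$$|\delta|+|\eta|\lesssim\varepsilon/(|t|+\varepsilon^{1/2}). \tag{8}$$
In case (S2), the midpoint relations give $|\delta|+|\eta|\lesssim\varepsilon$. In case (S1), comparing $\theta$ with $\bar\theta$ gives
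$$t\delta=O(\varepsilon),\qquad t\eta/2+pq\delta^2=O(\varepsilon+\eta^2).$$
If $|t|\ge1/2$, these imply (8) because $|\eta|\le\rho$. If $|t|<1/2$, then $\Delta\lesssim\varepsilon$ gives $\eta^2\lesssim\varepsilon$. For $|t|\ge\varepsilon^{1/2}$, the first relation then bounds $\delta$ and the second bounds $\eta$. For $|t|<\varepsilon^{1/2}$, the second relation gives $\delta^2\lesssim\varepsilon$. This proves (8).

On this region both measures have bounded densities in $(\theta,t,\delta,\eta)$. Integrating the square of (8) over t gives (U) with $V(\varepsilon)=\varepsilon^{3/2}$.

For (L), take $|\theta-\theta^*|\le\varepsilon$ and $|t|,|\delta|,|\eta|\le\varepsilon^{1/2}$. There $\Delta\lesssim\varepsilon$ and both densities are bounded below.

### B.5. The Richardson–Green split

For $\theta$ near $\theta^*$, a change of variables shows that the proposal density of $(p,\delta,\chi)$ is $\asymp(pq)^3|\delta|$ on its support. When $d(\theta)\le\varepsilon$, case (S2) has proposal probability $O(\varepsilon^2)$. Case (S1) has probability
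$$\lesssim\int_0^1(pq)^3(\varepsilon/pq)^{5/4}\,dp\lesssim\varepsilon^{5/4}.$$

Put $\varepsilon_n=\gamma(n^{-1}\log n)^{1/2}$. The numerator of (1), divided by $L(\theta^*)$, is at most
$$\int_{d(\theta')\le\varepsilon_n}\ell(\theta)\,d\nu_\uparrow+\int_{d(\theta')>\varepsilon_n}\ell(\theta')\,d\nu_\downarrow .$$
By Lemma 1, its expectation on $E_n$ is $\lesssim n^{-D/2}\varepsilon_n^{5/4}+n^{-c\gamma^2}$. Taking $\gamma$ large proves the upper bound.

For the lower bound, take $\gamma$ small and define $S_n$ by
$$|\theta-\theta^*|\le n^{-1/2},\qquad \tfrac13\le p\le\tfrac23,\qquad \tfrac12\varepsilon_n^{1/4}\le|\delta|\le\varepsilon_n^{1/4},\qquad|\chi|\le\varepsilon_n^{3/4}.$$
Then $\nu_\uparrow(S_n)\asymp n^{-D/2}\varepsilon_n^{5/4}$, and $\nu_\downarrow\ge n^{1/9}\nu_\uparrow$ on $S_n$ for large n. On this set $K_n(\theta)\lesssim1$ and $K_n(\theta')\lesssim1+\gamma^2\log n$.

By (4), at each point of $S_n$ the event $\{\ell(\theta)\ge\gamma,\ \ell(\theta')\ge n^{-1/9}\}$ fails with probability $O\{1/\log(1/\gamma)+\gamma^2\}+o(1)$. As in Lemma 2, it holds on half of $S_n$ with probability arbitrarily close to one, for small $\gamma$ and large n. The numerator of (1) is then at least $\gamma L(\theta^*)\nu_\uparrow(S_n)/2$. This completes the proof of Theorem 1. □

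## C. Proof of Theorem 2

### C.1. Local geometry

Label the states of $\theta'$ as $+,-,2,\dots,s$, and call $\{+,-\}$ class 1. For $j\ge2$ let $w_j=P'_{j+}/(P'_{j+}+P'_{j-})$, and set $w=w_2$. Write rows $+$ and $-$ of $P'$ as
$$\big(R^\pm u^\pm,\ R^\pm(1-u^\pm),\ r^\pm\big),\qquad r^\pm=(r_2^\pm,\dots,r_s^\pm),\qquad R^\pm=1-\sum_lr_l^\pm .$$
Define
$$r=wr^++(1-w)r^-,\qquad b=r^+-r^-,\qquad\beta=\max_l|b_l|,\qquad\zeta=\sigma_+-\sigma_-,$$
$$U(x)=\frac{xR^+u^++(1-x)R^-u^-}{xR^++(1-x)R^-},\qquad\bar u=U(w),\qquad a=|\bar u-w|+\max_{j\ge2}|w_j-w|.$$
Let $\bar\theta$ be the parameter of order s obtained by adding columns $\pm$, and averaging rows $\pm$ and $\sigma_\pm$ with weights w and $1-w$. Finally put
$$\Delta=|\bar\theta-\theta^*|+\{a+w(1-w)|\zeta|\}(\beta+|\zeta|).$$

**Lemma 4.** *(i) If $\Delta$, $\beta$, $|\zeta|$ and $|u^+-u^-|$ are at most $\rho$, then $K_n(\theta')\lesssim1+n\Delta^2$.*

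*(ii) For the functions $T=\prod_{t=1}^4\cos\{(2j_t)^{1/2}y_t\}$ with integers $0\le j_t\le2s$, the bound $d(\theta')\le\varepsilon$ implies $\Delta\lesssim\varepsilon$ for some labelling.*

*For order s, both statements hold with $|\theta-\theta^*|$ in place of $\Delta$.*

*Proof.* (i) Revealing the class of $z_t$ at each time can only increase the divergence. At times when the class is 1, let $x_t$ and $x_t'$ be the conditional probabilities under $\theta'$ that $z_t=+$, before and after $y_t$ is seen. At other times set both equal to w.

If the class at time $t+1$ is 1, then $x_{t+1}$ equals either some $w_j$ or $U(x'_t)$. The Lipschitz constant of U is $O(\rho)$. Bayes' formula gives $|x_t'-x_t|\lesssim x_t(1-x_t)|\zeta|G(y_t)^2$. Hence
$$|x_{t+1}-w|\le a+C\rho|x_t'-w|,\qquad|x_t'-w|\le CG(y_t)^2\{|x_t-w|+w(1-w)|\zeta|\}.$$
Under $\theta^*$, $y_t$ is independent of $x_t$ given the class. For small $\rho$, both differences therefore have $L^2$ norm $\lesssim a+w(1-w)|\zeta|+2^{-t}$.

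The conditional probabilities of the next class differ from the true ones by $O(\Delta+|x_t'-w|\beta)$ and are bounded below. By Taylor's formula, the conditional density of $y_t$ divided by the true one is $1+O\{(\Delta+|x_t-w||\zeta|)G\}$, and this ratio is $\gtrsim1/G$. By (5) and the chain rule, step t contributes $O(\Delta^2+4^{-t})$. The initial class contributes $O(1)$.

(ii) Assign each state j to the class i for which $\sigma_i^*$ is nearest to $\sigma_j$, and put $e_j=\sigma_j-\sigma_i^*$. Let $X_j=\exp(-\sigma_j^2)$, so that $E(T\mid z)=\prod_tX_{z_t}^{j_t}$. Start the chain from the minimising initial law. For fixed polynomials $Q_t$ of degree at most 2s, the mean of $\prod_tQ_t(X_{z_t})$ is then within $O(\varepsilon)$ of its true value.

The polynomial $\prod_i(X-X_i^*)^2$ shows that $Ee_{z_t}^2\lesssim\varepsilon$ for $t\le4$. By Hermite interpolation, each of the functions
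$$j\mapsto\mathbb 1\{j\in\text{class }i\},\qquad j\mapsto e_j\mathbb 1\{j\in\text{class }i\}$$
equals a polynomial of degree at most $2s-1$ in $X_j$, up to $O(e_j^2)$. Products of these functions along $z_1,\dots,z_4$ thus have their true means up to $O(\varepsilon)$. The true mean is zero whenever a factor e occurs.

In particular, every class has initial mass bounded below. For order s it follows that $\theta=\theta^*+O(\varepsilon)$. For order s + 1, exactly one class, say class 1, has two states. For $j\ge2$, both $\sigma_j$ and the transition probabilities from j to each class are correct up to $O(\varepsilon)$.

Now use class sequences starting with $(j,1)$, $j\ge2$, and with $(2,1,1)$. For each $x\in\{w_2,\dots,w_s,\bar u\}$ and each $l\ge2$, they give
$$xr_l^++(1-x)r_l^-=P_{1l}^*+O(\varepsilon),\qquad xe_++(1-x)e_-=O(\varepsilon).$$
Hence $|\bar\theta-\theta^*|+a(\beta+|\zeta|)\lesssim\varepsilon$. The sequence $(2,1,l)$ with a factor e in the middle, and the bound on $Ee_{z_2}^2$, give
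$$we_+r_l^++(1-w)e_-r_l^-=O(\varepsilon),\qquad we_+^2+(1-w)e_-^2=O(\varepsilon). \tag{9}$$
Subtracting products of means in (9) yields $w(1-w)|\zeta|(\beta+|\zeta|)\lesssim\varepsilon$. □

### C.2. The Bayes factor and the matched split

Use the coordinates $(\bar\theta,w_2,\dots,w_s,\bar u,u^+-u^-,b,\zeta)$, in which the prior density is bounded. Put $h(w)=\{w(1-w)\}^{-1/2}$.

On $\{\Delta\lesssim\varepsilon\}$ we have $|\zeta|\lesssim\varepsilon^{1/2}h(w)$ and $\beta\lesssim\varepsilon h(w)^2/|\zeta|$. Each of the $s-1$ variables $w_3,\dots,w_s,\bar u$ lies in an interval of length $O\{\varepsilon/(\beta+|\zeta|)\}$. Integrating over these variables and over $b\in\mathbb R^{s-1}$ gives at most
$$C\varepsilon^{s-1}\big[1+\log^+\{\varepsilon h(w)^2/\zeta^2\}\big].$$
The integral of this over $\zeta$ is $\lesssim\varepsilon^{s-1/2}h(w)$, and h is integrable. So $\Pi_{s+1}(d\le\varepsilon)\lesssim\varepsilon^{D+s-1/2}$.

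Let $\theta^\circ$ be the point with $\bar\theta=\theta^*$, $w_j=u^\pm=1/2$, $b=0$ and $\zeta=0$. Near $\theta^\circ$ the matched split is a smooth change of variables with a smooth inverse, so $\nu_\uparrow\wedge\nu_\downarrow$ has a density bounded below. In this neighbourhood take $|\bar\theta-\theta^*|\le\varepsilon$ and $a,\beta,|\zeta|\le\varepsilon^{1/2}$. This set has measure $\asymp\varepsilon^{D+s-1/2}$, and $\Delta\lesssim\varepsilon$ on it.

It remains to check the combined parameter. By stationarity, $p=\mu_+/(\mu_++\mu_-)$ is a convex combination of $w_2,\dots,w_s$ and $U(p)$. Since U is a contraction, $|p-w|\lesssim a$. Therefore
$$\theta=\bar\theta+O\{a(\beta+|\zeta|)+\zeta^2\}=\theta^*+O(\varepsilon),$$
and (L) follows.

### C.3. The birth

Again $\nu_\uparrow=\nu_\downarrow$. Let $g_i$ be the probability of moving from old state i to the new state. The $g_i$ are independent $\mathcal Be(1,s)$ variables, independent of the normalised matrix P, and $P'_{ij}=(1-g_i)P_{ij}$.

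On $Z_\varepsilon$ the old states lie in distinct classes. We may thus take $+$ to be old state 1 and $-$ to be the new state. For $j\ge2$, the entry $P'_{jj}$ shows that $g_j\lesssim\varepsilon$. Hence $1-w\lesssim\varepsilon$, so $r_l^+=P_{1l}^*+O(\varepsilon)$, which gives $g_1\lesssim\varepsilon$. This is (U) with $V(\varepsilon)=\varepsilon^s$.

For (L), take $|\theta-\theta^*|\le\varepsilon$ and all $g_i\le\varepsilon$. Take the new row and the new $\sigma$ in a small fixed neighbourhood of those of state 1. Then $a+(1-w)\lesssim\varepsilon$, so $\Delta\lesssim\varepsilon$ and Lemma 4(i) applies.

### C.4. The midpoint split: upper bound

*Step 1: constraints.* On $Z_\varepsilon$ the unsplit states occupy classes $2,\dots,s$, so class 1 contains a child. If it contained only one, that child's $\sigma$ would be $\sigma_1^*+O(\varepsilon)$. The relation $\sigma_+\sigma_-=\sigma_1^2$ would then put the other child in class 1 too. So the children form class 1, and $\Delta\lesssim\varepsilon$.

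By (9), one of $e_\pm$ is $O(\varepsilon^{1/2})$, and the same product relation extends this to the other. Write $t=|2w-1|$. Comparing $\sigma_1$ with $w\sigma_++(1-w)\sigma_-$ gives
$$t|\zeta|\lesssim\varepsilon. \tag{10}$$

Write $u^\pm=\sin^2\phi^\pm$ with $\phi^\pm\in[0,\pi/2]$, and let $\psi=\phi^+-\phi^-$. For $l\ge2$ the combine rule reads
$$P_{1l}=\frac{(r_l^+r_l^-)^{1/2}}{(R^+R^-)^{1/2}\cos\psi+\sum_j(r_j^+r_j^-)^{1/2}}. \tag{11}$$
Since $P_{1l}=P^*_{1l}+O(\varepsilon)$, we get $(R^+R^-)^{1/2}(1-\cos\psi)=N_l+O(\varepsilon)$, where
$$N_l=(R^+R^-)^{1/2}+\sum_j(r_j^+r_j^-)^{1/2}-(r_l^+r_l^-)^{1/2}/P_{1l}^*$$
depends only on $(w,r,b)$. The function $(1-\cos\psi)^{1/2}$ is bi-Lipschitz in $|\psi|\le\pi/2$. Hence, for every l, the admissible values of $\psi$ satisfy
$$R^+R^-\int d\psi\lesssim\frac{\varepsilon}{(|N_l|+\varepsilon)^{1/2}}\le\varepsilon^{1/2}. \tag{12}$$

*Step 2: densities.* Take as coordinates rows $2,\dots,s$ of P, the values $\sigma_1,\dots,\sigma_s$, and $(r,b,w_2,\dots,w_s,\zeta,\bar u,\psi)$. We claim that on $Z_\varepsilon$ both measures have density at most
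$$CR^+R^-h(\bar u). \tag{13}$$
We have $\bar u=\lambda u^++(1-\lambda)u^-$, with $\lambda\in[0,1]$ depending only on $(w,r,b)$. Thus $(u^+,u^-)\mapsto(\bar u,\psi)$ is injective, with Jacobian
$$\{\lambda h(u^-)+(1-\lambda)h(u^+)\}/2\ge1. \tag{14}$$
Under $\nu_\downarrow$, the density of $(r^\pm,u^\pm)$ is proportional to $R^+R^-$. This proves (13) for $\nu_\downarrow$.

Under $\nu_\uparrow$, the vector $\mathbf x=(P_{11}w_1,P_{11}(1-w_1),P_{12},\dots,P_{1s})$ has bounded density when $\theta$ is near $\theta^*$. In log-ratio coordinates, rows $\pm$ are obtained from $\mathbf x$ by adding $\pm\mathbf g$, where $\mathbf g$ has a non-degenerate normal density $\varphi$. Every entry of these rows is within a factor $e^{C|\mathbf g|}$ of the corresponding entry of $\mathbf x$. Their joint density is therefore at most
$$\frac{C\varphi(\mathbf g)\prod_l\mathbf x_l}{\prod_lP'_{+l}P'_{-l}}\le C\varphi(\mathbf g)e^{C|\mathbf g|}h(w_1)^2.$$
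The numbers $h(u^\pm)$ and $h(\bar u)$ are within a factor $e^{C|\mathbf g|}$ of $h(w_1)$. Multiply by $R^+R^-$ and divide by (14). Since $\varphi(\mathbf g)e^{C|\mathbf g|}$ is bounded, (13) follows.

*Step 3: integration.* Rows $2,\dots,s$, the $\sigma_i$ and r together contribute $\varepsilon^D$. Put $\xi=\varepsilon/\beta$. The variables $w_3,\dots,w_s$ contribute $O\{\min(1,\xi)^{s-2}\}$.

We have $|\bar u-w|\lesssim\varepsilon/(\beta+|\zeta|)$ and $\int_{|u-w|\le x}h(u)\,du\lesssim\min(1,x)h(w)$. With (10), this gives two bounds:
$$\iint h(\bar u)\,d\bar u\,d\zeta\lesssim h(w)\min(1,\xi)\min(1,\varepsilon/t), \tag{15}$$
$$\iint h(\bar u)\,d\bar u\,d\zeta\lesssim h(w)\,\xi\,\frac\varepsilon t\,\min(1,t/\xi)^{1/2}. \tag{16}$$
The second uses $\varepsilon/(\beta+|\zeta|)\le\xi\min(1,\beta/|\zeta|)^{1/2}$.

Fix a small $c_1>0$. On the regions $\beta\le\varepsilon$ and $\beta\ge c_1$ we have $\int\min(1,\xi)^{s-1}db\lesssim\varepsilon^{s-1}$. By (12) and (15), these regions contribute $O\{\varepsilon^{D+s+1/2}\log(1/\varepsilon)\}$.

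Now let $\varepsilon<\beta<c_1$. Fix $(r,b)$ and choose l with $|b_l|=\beta$. Since $r^+=r+(1-w)b$ and $r^-=r-wb$,
$$\partial_w(r_j^+r_j^-)^{1/2}=-b_j\{1+O(\beta^2)\}.$$
The same holds for $(R^+R^-)^{1/2}$, with $-\sum_jb_j$ in place of $b_j$. Hence $\partial_wN_l=b_l/P_{1l}^*+O(\beta^3)$. It follows that $|N_l|\ge\beta|w-w_0|/2$, where $w_0$ minimises $|N_l|$ on $[0,1]$.

By (12) and (16), the integral for fixed $(r,b)$ is at most
$$C\varepsilon^{3/2}\xi^{s-1}\int_0^1\frac{h(w)}t\min\Big(1,\frac t\xi\Big)^{1/2}\min\Big(1,\frac\xi{|w-w_0|}\Big)^{1/2}dw .$$
The last integral is bounded uniformly in $\xi$ and $w_0$. This is clear on $t\ge1/2$. On $t<1/2$, substitute $x=(2w-1)/\xi$ and apply Hölder's inequality, noting that
$$|x|^{-1}\min(1,|x|)^{1/2}\in L^{3/2}(\mathbb R),\qquad\min(1,|x|^{-1})^{1/2}\in L^3(\mathbb R).$$
Finally, $\int_{\varepsilon<\beta<c_1}\xi^{s-1}db\lesssim\varepsilon^{s-1}\log(1/\varepsilon)$. This proves (U) with $V(\varepsilon)=\varepsilon^{s+1/2}\log(1/\varepsilon)$.

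### C.5. The midpoint split: lower bound

Restrict $\theta'$ to a neighbourhood of $\theta^\circ$, and the row sums of its matrix $\omega$ to $[1,2]$. The split is a diffeomorphism there, and both measures have densities bounded below. By (11),
$$P_{1l}=\tfrac12(r_l^++r_l^-)+O(\beta^2+|u^+-u^-|^2),\qquad\sigma_1=\tfrac12(\sigma_++\sigma_-)+O(\zeta^2).$$
Let $\mathbf v=(w_2,\dots,w_s,(u^++u^-)/2)-(\frac12,\dots,\frac12)\in\mathbb R^s$. Then $(\theta,\mathbf v,u^+-u^-,b,\zeta)$ are local coordinates for the normalised parameter. Consider the set
$$|\theta-\theta^*|\le\varepsilon,\qquad\varepsilon^{1/2}\le|\mathbf v|\le\rho,\qquad|u^+-u^-|\le\varepsilon^{1/2},\qquad\beta,|\zeta|\le\varepsilon/|\mathbf v|.$$
On it $a\lesssim|\mathbf v|$ and $\bar\theta=\theta^*+O(\varepsilon)$, so $\Delta\lesssim\varepsilon$. Its measure is of order
$$\varepsilon^{D+1/2}\int_{\varepsilon^{1/2}\le|\mathbf v|\le\rho}(\varepsilon/|\mathbf v|)^s\,d\mathbf v\asymp\varepsilon^{D+s+1/2}\log(1/\varepsilon).$$
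This gives (L) and completes the proof of Theorem 2. □

## D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Any rule for selecting a component or a pair is dominated by a constant multiple of the uniform rule. Any upward proposal has total mass at most one. With $\varepsilon_n=\gamma(n^{-1}\log n)^{1/2}$, the numerator of (1), divided by $L(\theta^*)$, is therefore at most
$$\int_{d(\theta)>\varepsilon_n}\ell(\theta)\,d\Pi_s+C\int_{d(\theta)\le\varepsilon_n}\ell(\theta')\,d\nu_\downarrow,$$
where $\nu_\downarrow$ refers to uniform selection. By Lemma 1, its expectation on $E_n$ is $\lesssim n^{-c\gamma^2}+\nu_\downarrow(Z_{\varepsilon_n})$. Take $\gamma$ large and apply (U). □

*Proof of Theorem 4.* Let $\pi$ be the posterior, $\pi_k$ the posterior probability of order k, $f=\mathbb 1\{k>s\}$ and $p=\pi(f)$. We use the variational formula for reversible processes (Kipnis and Varadhan, 1986). If $\mathcal E$ is the Dirichlet form of the sampler, then
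$$2\sup_g\frac{\operatorname{cov}_\pi(f,g)^2}{p(1-p)\,\mathcal E(g)}$$
equals $\tau_n$ in continuous time and $\tau_n+1$ in discrete time. When g is the indicator of a set, $\mathcal E(g)$ is the stationary flow out of that set.

Let $\Phi$ be the stationary flow measure of the reversible jump sampler from order s to order s + 1. Its mass is $J\asymp\pi_sA_n$. Let $\lambda(\theta')$ be the total downward rate of the continuous time sampler. It is a sum of boundedly many rates, each a constant multiple of the corresponding Metropolis–Hastings–Green ratio. Hence
$$J\asymp\int_{k=s+1}\min(1,\lambda)\,d\pi .$$

(i) In discrete time, $g=f$ gives $\tau_n\ge2p(1-p)/J-1$.

In continuous time, let $S=\{k=s+1,\ \lambda>1\}$ and $g=f-\mathbb 1_S$. Then $\pi(S)\le CJ$. The flow across the boundary of $\{g=1\}$ has two parts. One consists of downward moves from states with $\lambda\le1$. The other, by reversibility, equals a flow out of S through fixed-k and upward moves, whose rates are bounded. Thus $\mathcal E(g)\le CJ$. Since $\operatorname{cov}_\pi(f,g)=\{p-\pi(S)\}(1-p)$, we obtain
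$$\tau_n\ge2p(1-p)/(CJ)-4 .$$
In both cases the claim follows from $p(1-p)\ge\frac12\min(\pi_s,\pi_{s+1})$.

(ii) Let $g_k=E_\pi(g\mid k)$ and $W=E_\pi\operatorname{var}_\pi(g\mid k)$. The continuous time flow dominates a multiple of $\Phi$, so for both samplers
$$\mathcal E(g)\gtrsim W+\int\{g(\theta)-g(\theta')\}^2\,d\Phi .$$
Both marginals of $\Phi$ are dominated by $\pi$. Insert $g(\theta)$ and $g(\theta')$ between $g_s$ and $g_{s+1}$, square, and integrate against $\Phi$. This gives $J(g_{s+1}-g_s)^2\lesssim\mathcal E(g)$. As $\operatorname{cov}_\pi(f,g)=\pi_s\pi_{s+1}(g_{s+1}-g_s)$, we conclude that $\tau_n\lesssim\pi_s\pi_{s+1}/J\lesssim B_n/A_n$. □

## References

Brooks, S.P., Giudici, P. and Roberts, G.O. (2003) Efficient construction of reversible jump Markov chain Monte Carlo proposal distributions (with discussion). *J. R. Statist. Soc.* B **65**, 3–55.

Cappé, O., Robert, C.P. and Rydén, T. (2003) Reversible jump, birth-and-death and more general continuous time Markov chain Monte Carlo samplers. *J. R. Statist. Soc.* B **65**, 679–700.

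Chen, J. (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**, 221–233.

Gagnon, P. (2021) Informed reversible jump algorithms. *Electron. J. Statist.* **15**, 3951–3995.

Gagnon, P., Bédard, M. and Desgagné, A. (2019) Weak convergence and optimal tuning of the reversible jump algorithm. *Math. Comput. Simul.* **161**, 32–51.

Gassiat, E. and Rousseau, J. (2014) About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* **20**, 2039–2075.

Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000) Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

Green, P.J. (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82**, 711–732.

Ho, N. and Nguyen, X. (2016) Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* **44**, 2726–2755.

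Jiao, X., Flouris, T. and Yang, Z. (2026) Mixing efficiency of trans-model Markov chain Monte Carlo algorithms with applications in Bayesian phylogenetics. arXiv:2607.07188.

Kasahara, H. and Shimotsu, K. (2015) Testing the number of components in normal mixture regression models. *J. Am. Statist. Ass.* **110**, 1632–1645.

Kipnis, C. and Varadhan, S.R.S. (1986) Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1–19.

Qin, Q. (2023) Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

Richardson, S. and Green, P.J. (1997) On Bayesian analysis of mixtures with an unknown number of components (with discussion). *J. R. Statist. Soc.* B **59**, 731–792.

Robert, C.P., Rydén, T. and Titterington, D.M. (2000) Bayesian inference in hidden Markov models through the reversible jump Markov chain Monte Carlo method. *J. R. Statist. Soc.* B **62**, 57–75.

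Stephens, M. (2000) Bayesian analysis of mixture models with an unknown number of components—an alternative to reversible jump methods. *Ann. Statist.* **28**, 40–74.

Tierney, L. (1998) A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1–9.

Watanabe, S. (2009) *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, Cambridge.

Yamazaki, K. and Watanabe, S. (2005) Algebraic geometry and stochastic complexity of hidden Markov models. *Neurocomputing* **69**, 62–84.
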